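\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title{\bf The Slowest Rates of Convergence in General Spatial Panel Data Models with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case rate for estimating the lag and error coefficients of the general spatial autoregressive panel model when the rank conditions behind $\sqrt{NT}$ theory are dropped. We assume i.i.d.\ errors with four moments, bounded weight matrices, a covariance structure that identifies the two coefficients up to finitely many values, and an information matrix that is not zero. A list of eight estimates then contains one within $O_p((NT)^{-1/16})$ of the truth. The exponent improves to $1/12$ if each coefficient has positive information when the other is known, to $1/8$ for nonnegative row-normalized weights with $N\to\infty$, and to $1/4$ for symmetric weights. Explicit point-identified designs with normal errors and zero slopes show that no estimator improves any of these four exponents. For non-normal errors and point-identified designs made of many identical groups, a smoothed quantile moment always gives the exponent $1/4$ or better.
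\end{abstract}

\section{Introduction}

The general spatial autoregressive panel model has two channels of interaction: a spatial lag with weight matrix $W$ and coefficient $\rho$, and spatial disturbances with weight matrix $M$ and coefficient $\lambda$. Lee and Yu (2010) studied its quasi-maximum likelihood estimator (QMLE) under fixed effects. Dai {\it et al}.\ (2016) proposed an instrumental variable quantile regression (IVQR) estimator, and stated a $\sqrt{NT}$ limit theorem under full-rank conditions. Their estimator instruments $My$ and keeps $Wy$ as a regressor. Their simulations take $W=M$, so that these two variables coincide and the rank conditions fail. This raises the question of what rate can be guaranteed, by any method, when full rank is replaced by identification.

Identification in spatial models has received much attention. It is known that $\rho$ and $\lambda$ can be interchanged when $W=M$ and the regressors are irrelevant (see, e.g., Kelejian and Prucha, 1998). Lee and Yu (2016) gave sufficient conditions for identification, and Martellosio (2022) analyzed its failures with one spatial coefficient. Lee (2004) and Hayes and Levin (2024) found slow rates caused by dense networks, whereas every unit in our examples has at most six neighbors. Jin and Lee (2018) found slow rates for a two-stage estimator of a matrix exponential spatial model. In general parametric models, Sargan (1983) and Rotnitzky {\it et al}.\ (2000) showed how singular information leads to rates of the form $n^{-1/(2k)}$. The work closest in spirit to ours is Hallin and Ley (2014), who proved that $n^{-1/8}$ is the worst rate in skew-symmetric families. To our knowledge, the largest possible $k$ has not been determined for the general spatial model.

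This paper shows that, when the information matrix is not zero, the largest finite value is $k=8$. It drops to $6$, $4$ and $2$ in the three subclasses named in the abstract. The bound $8$ comes from B\'ezout's theorem. The bounds $6$ and $4$ need a different argument: a finite order of five or more forces certain matrices to commute, after which positivity constrains their spectra. We construct designs attaining all four bounds, and prove matching upper and lower bounds on the rate. The lower bounds hold for normal errors and uninformative regressors, and cover IVQR with any exogenous or lagged instrument. For point-identified designs with many identical groups, we also show that rates slower than $(NT)^{-1/4}$ are specific to normal errors.

Section 2 gives the model, the estimators and the theorems. Section 3 constructs the extremal designs, and Section 4 concludes. The theorems are proved in the Appendix.

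\section{General spatial autoregressive panel data model without rank conditions}

For $t=1,\dots,T$, let the $N\times1$ vector $y_t$ satisfy
\begin{equation}\label{model}
y_t=\rho Wy_t+X_t\beta+\nu+\psi_t\one+u_t,\qquad u_t=\lambda Mu_t+\varepsilon_t ,
\end{equation}
where $X_t$ is $N\times p$. We treat two versions. With \emph{both individual and time effects}, we assume $W\one=M\one=\one$ and put $\Pi=I_N-\one\one^\top/N$. With \emph{individual effects only}, $\psi_t=0$ and $\Pi=I_N$. Let $\mathcal H$ be the range of $\Pi$, let $N'=\dim\mathcal H$, and let $n=N'(T-1)$, which is of order $NT$.

Since $\Pi W=\Pi W\Pi$, the matrix $W$ induces the operator $\bar W=\Pi W$ on $\mathcal H$, and likewise $M$ induces $\bar M$. Throughout, $\tr$ is the trace \emph{divided by the dimension}, $\|B\|^2=\tr(B^\top B)$, and $B^\circ=B-(\tr B)I$. The Euclidean norm is $|\cdot|$. For $\theta=(\rho,\lambda)$ define
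\[
F(\theta)=(I-\lambda\bar M)(I-\rho\bar W),\qquad A=F(\theta)F(\theta_0)^{-1},\qquad d_n(\theta,\theta_0)=\|(A^\top A)^\circ\| .
\]
Thus $d_n=0$ exactly when $\theta$ and $\theta_0$ give $\Pi y_t$ the same covariance up to scale. With $a=\rho-\rho_0$, $b=\lambda-\lambda_0$ and $R=I-\lambda_0\bar M$, we have
\begin{equation}\label{factor}
A=(I-bH)(I-aG),\qquad H=\bar MR^{-1},\qquad G=R\bar W(I-\rho_0\bar W)^{-1}R^{-1}.
\end{equation}
A design is \emph{grouped} if $W=I_J\otimes W_0$ and $M=I_J\otimes M_0$ for fixed $N_0\times N_0$ matrices $W_0,M_0$, and either $J=1$ or $J\to\infty$.

\subsection{List estimators}

Several parameter values may be observationally equivalent, so we let an estimator report a short list of values. Let $\Pi_T$ denote demeaning over time. Let $\hat\varepsilon(\theta)$ be the least squares residual of $(\Pi_T\otimes F(\theta)\Pi)y$ on $(\Pi_T\otimes(I-\lambda\bar M)\Pi)X$, and put
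\[
\ell(\theta)=\frac{|\hat\varepsilon(\theta)|^2}{|\det F(\theta)|^{2/N'}},\qquad
\Lambda(\theta)=n\Big(\frac{\ell(\theta)}{\min_\Theta\ell}-1\Big).
\]
A minimizer $\hat\theta$ of $\ell$ over the parameter space $\Theta$ is the QMLE of Lee and Yu (2010). We define $\hat{\mathcal L}(\Lambda,L,k)$ as a set $\mathcal L\subset\Theta$ of at most $L$ points that minimizes
\begin{equation}\label{list}
\sup_{\theta\in\Theta}\frac{\dist(\theta,\mathcal L)^{2k}}{1+\Lambda(\theta)} .
\end{equation}

For grouped designs with $J\to\infty$ we also use a quantile moment. Form disjoint pairs of groups $(j,j')$ and disjoint pairs of periods $(t,t')$. Each of the $n'=\lfloor J/2\rfloor\lfloor T/2\rfloor$ combinations gives an $N_0\times1$ vector
\[
z(\theta)=\tfrac12(\hat\varepsilon_{jt}-\hat\varepsilon_{j't}-\hat\varepsilon_{jt'}+\hat\varepsilon_{j't'}).
\]
Fix $\tau\in(0,1)$ and $v\in\mathbb R$, and let $\Phi$ be the standard normal distribution function. Then $\varphi(x)=\tau-\Phi(v-x)$ is a smoothed form of the quantile score $\tau-I(x\le v)$. Applying it coordinatewise, put
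\[
\hat\Gamma(\theta)=\frac1{n'}\sum\big[\varphi(z)z^\top-z\varphi(z)^\top\big],\qquad
\Lambda^*(\theta)=\Lambda(\theta)+n\|\hat\Gamma(\theta)\|^2 .
\]
Here the residual of one unit is the instrument for the score of another. Antisymmetric moments of this form come from independent component analysis (Cardoso and Laheld, 1996).

\subsection{Asymptotic theory}

We use three conditions.

\textbf{A1} The $\varepsilon_{it}$ are i.i.d.\ from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment. We have $T\ge2$ and $n\to\infty$, and $N$ is fixed or tends to infinity. The dimension $p$ is fixed, and $X,\beta,\nu,\psi$ are nonstochastic and otherwise arbitrary.

\textbf{A2} $\Theta\subset(-1,1)^2$ is a compact rectangle with $\theta_0$ in its interior. The spectral norms of $W$, $M$, $(I-\rho W)^{-1}$ and $(I-\lambda M)^{-1}$ are bounded uniformly in $N$ and $\theta\in\Theta$. For every product $B$ of factors $\bar W,\bar M,\bar W^\top,\bar M^\top$, the sequence $\tr B$ converges.

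The last requirement always holds along a subsequence. It ensures that $d=\lim d_n$ exists and that $d(\theta,\theta_0)=\|\Psi(\theta)\|$ for a vector-valued polynomial $\Psi$ of degree at most two in each variable.

Call $\rho$ \emph{regular} at $\theta_0$ if $\lim\|(G+G^\top)^\circ\|>0$, and $\lambda$ \emph{regular} if $\lim\|(H+H^\top)^\circ\|>0$. This means that the corresponding diagonal entry of the limiting Gaussian information matrix for $\theta$ is positive, when $\beta=0$ and $\sigma$ is concentrated out.

\textbf{A3} Every point of $\mathcal E=\{\theta\in\Theta:d(\theta,\theta_0)=0\}$ is an isolated zero of $d(\cdot,\theta_0)$ in $\mathbb R^2$. At each such point, at least one of $\rho,\lambda$ is regular.

The \emph{order} of a polynomial map $\Psi$ at a zero $\theta^*$ is the supremum of the integers $k$ such that $\Psi(\theta(x))=O(x^k)$ along some real-analytic arc with $\theta(0)=\theta^*$ and $\theta'(0)\ne0$. Write $k(\theta^*)$ for the order of the map $\Psi$ above. Nonsingular information corresponds to $k=1$.

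\begin{lem}\label{lem}
Let $\Psi$ be a polynomial map from $\mathbb R^2$ to an inner product space, of degree at most $r$ in each variable. Suppose that it has zeros in $\Theta$, that they are isolated in $\mathbb R^2$, and that its derivative is nonzero at each of them. Let $k_i$ be their orders.

(i) We have $\sum_ik_i\le2r^2$.

(ii) Let $\Psi_n$ be maps with the same degree bounds, such that the Gram matrix of the coefficients of $\Psi_n$ converges to that of $\Psi$. Let $k\ge\max_i k_i$. There are a constant $C$ and, for large $n$, sets $\mathcal L_n\subset\Theta$ of at most $\sum_ik_i$ points such that
\[
\dist(\theta,\mathcal L_n)^k\le C\|\Psi_n(\theta)\|\qquad\text{for all }\theta\in\Theta .
\]
If $\Psi_n=\Psi$, one can take $\mathcal L_n$ to be the set of zeros in $\Theta$.
\end{lem}

\begin{thm}[Order of singularity]\label{th1}
Under A2--A3, the following hold, where $\theta^*$ is any point of $\mathcal E$.

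(i) $\sum_{\theta\in\mathcal E}k(\theta)\le8$. In particular, $\mathcal E$ has at most eight points.

(ii) If both $\rho$ and $\lambda$ are regular at $\theta^*$, then $k(\theta^*)\le6$.

(iii) If $W$ and $M$ have nonnegative entries and row sums at most one, and either $N\to\infty$ or there are no time effects, then $k(\theta^*)\le4$.

(iv) If $\|\bar W-\bar W^\top\|\to0$ and $\|\bar M-\bar M^\top\|\to0$, then $k(\theta^*)\le2$.

\noindent In (iii) and (iv), the regularity requirement of A3 follows from the isolation requirement. Each of the four bounds is attained by a grouped design with zero diagonals and $\mathcal E=\{\theta_0\}$.
\end{thm}

\begin{thm}[Upper bound]\label{th2}
Assume A1--A3, let the true value $\theta_n$ converge to $\theta_0$, and let $k\ge\max_{\mathcal E}k(\theta)$. Then
\[
\dist\big(\theta_n,\hat{\mathcal L}(\Lambda,8,k)\big)=O_p(n^{-1/(2k)}).
\]
If the design is grouped and $\theta_n=\theta_0$, the QMLE satisfies $\dist(\hat\theta,\mathcal E)=O_p(n^{-1/(2k)})$.
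\end{thm}

\begin{thm}[Lower bound]\label{th3}
Consider a grouped design satisfying A2--A3, with $k=k(\theta_0)$, normal errors and $\beta=0$. For every $L\ge1$ and $\alpha>0$ there is $c>0$ with the following property. For all large $n$ and every, possibly randomized, list $\hat{\mathcal L}$ of at most $L$ estimates, there are a true value $\theta_n$ with $|\theta_n-\theta_0|\le n^{-1/(2k)}$, a scale $\sigma\in[1/2,2]$ and fixed effects under which
\[
P\big(\dist(\theta_n,\hat{\mathcal L})\ge c\,n^{-1/(2k)}\big)\ge1-\alpha .
\]
\end{thm}

Since $\Lambda$ is scale invariant, Theorem \ref{th2} also allows $\sigma$ to vary with $n$, and the two bounds match. Since $L$ is arbitrary, the lower bound is not an effect of interchanging $\rho$ and $\lambda$. It covers IVQR because a lagged outcome is a function of the data, and an external instrument that is independent of all the errors, with a law free of the parameters, is a randomization.

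\begin{thm}[Non-normal errors]\label{th4}
Assume A1--A3 for a grouped design with $J\to\infty$ and $\mathcal E=\{\theta_0\}$. Let the true value $\theta_n$ converge to $\theta_0$, and let the errors be non-normal. For every $v$ outside a discrete set that depends only on the error law,
\[
\dist\big(\theta_n,\hat{\mathcal L}(\Lambda^*,2,2)\big)=O_p(n^{-1/4}).
\]
If the matrices $I,G,H$ computed from $W_0,M_0$ are linearly independent, the single estimate $\hat{\mathcal L}(\Lambda^*,1,1)$ is within $O_p(n^{-1/2})$ of $\theta_n$.
\end{thm}

\section{Extremal designs}

This section proves the last sentence of Theorem \ref{th1}. In all examples $\theta_0=(0,0)$, the weight matrices have zero diagonal and spectral norm at most one, and $\Theta$ is any rectangle allowed by A2. When $\Psi$ is equivalent to a pair of functions $(f,g)$ with $\nabla f\neq0$, its order is the order of $g$ along $\{f=0\}$ (see the proof of Lemma \ref{lem}).

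\medskip\noindent\textbf{Example 1 ($k=2$).} This is the familiar case. Let $W_0=M_0$ be the row-normalized four-cycle, whose eigenvalues are $1,0,0,-1$, and let $J\to\infty$. Then $d=0$ in $\Theta$ requires $(1-\rho)(1-\lambda)=1=(1+\rho)(1+\lambda)$, so $\theta=0$. Along $\lambda=-\rho$ we have $A=I-\rho^2\bar W^2$, and $k=2$.

\medskip\noindent\textbf{Example 2 ($k=4$).} Let $J\to\infty$ and
\[
W_0=M_0=\frac1{13}\begin{pmatrix}0&1&5&7\\7&0&1&5\\5&7&0&1\\1&5&7&0\end{pmatrix}.
\]
This matrix is normal, with eigenvalues $w=1$, $-3/13$ and $(-5\pm6i)/13$. The singular values of $A$ are the moduli of
\[
(1-\rho w)(1-\lambda w)=1+\tfrac3{13}\rho\lambda+fw+\rho\lambda(w-1)\big(w+\tfrac3{13}\big),\qquad f=\tfrac{10}{13}\rho\lambda-\rho-\lambda .
\]
At the two real eigenvalues this expression is positive, and the two values agree exactly when $f=0$. At the complex eigenvalues, $(w-1)(w+\frac3{13})=\mp120i/169$. So on $\{f=0\}$ the squared singular values differ by $(120\rho\lambda/169)^2$. Hence $\mathcal E=\{0\}$ and $k=4$.

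\medskip
For the other two examples, take $z\in\mathbb C^3$ with $\sum_j\re z_j=0$ and $|z_j|^2\le26$. Define real matrices of orders seven and six by
\[
C_7(z)_{lm}=\frac27\re\sum_{j=1}^3z_je^{2\pi ij(l-m)/7},\qquad
C_6(z)_{lm}=\frac13\re\sum_{j=1}^3z_je^{\pi i(2j-1)(l-m)/6}.
\]
Both have zero diagonal and eigenvalues $z_j,\bar z_j$, with orthogonal eigenvectors that do not depend on $z$. In addition $C_7(z)\one=0$, and the entries of $C_7(z)$ are less than $5$ in modulus. Two such vectors $z,z'$ give two designs.

\begin{itemize}
\item[(a)] Let $N=7$ and $T\to\infty$, with both effects. Take $W=(\one\one^\top-I)/6+C_7(z)/30$, and define $M$ likewise from $z'$. These matrices are row-normalized with positive off-diagonal entries. Put $a=\rho/(30+5\rho)$ and $b=\lambda/(30+5\lambda)$.
\item[(b)] Let $N_0=6$, $J\to\infty$ and $T\ge2$, with individual effects only. Take the signed weights $W_0=C_6(z)/30$ and $M_0=C_6(z')/30$. Put $a=\rho/30$ and $b=\lambda/30$.
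\end{itemize}
In these coordinates, the eigenvalues of $A^\top A$ in either design are, up to a common positive factor,
\[
r_j=|1-az_j|^2\,|1-bz_j'|^2,\qquad j=1,2,3 .
\]

\medskip\noindent\textbf{Example 3 ($k=6$).} Take $z=(0,-1+i\sqrt5,1+i\sqrt5)$ and $z'=(i\sqrt{26},1+i\sqrt{23},-1+i\sqrt{23})$. Both coefficients are regular. We have $r_1=1+26b^2$ and $r_{2,3}=(1\pm2a+6a^2)(1\mp2b+24b^2)$. With $x=ab$,
\[
f=\frac{r_2-r_3}4=a(1-6x)-b(1-24x),\qquad g=\frac{r_2+r_3}2-r_1=6a^2-2b^2-4x+144x^2 .
\]
On $\{f=0\}$ neither $1-6x$ nor $1-24x$ vanishes, and
\[
a^2=x\,\frac{1-24x}{1-6x},\qquad b^2=x\,\frac{1-6x}{1-24x},\qquad g=\frac{216\,x^3(96x-7)}{(1-6x)(1-24x)} .
\]
The value $x=7/96$ would give $a^2<0$. Hence $\mathcal E=\{0\}$. Near the origin $x\sim a^2$, so $k=6$.

\medskip\noindent\textbf{Example 4 ($k=8$).} Take $z=(0,i,i\sqrt2)$ and $z'=e^{i\pi/3}(-1,0,1)$. Here $\lambda$ is regular. Put $\tilde a=a^2/(1+a^2)$ and $u=j-2$. Since $u^3=u$,
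\[
\frac{r_j}{1+a^2}=(1+\tilde au)(1-ub+u^2b^2)=1+uf+u^2g,\qquad f=\tilde a(1+b^2)-b,\quad g=b(b-\tilde a).
\]
On $\{f=0\}$ we have $g=\tilde ab^3$, and $b\sim a^2$ near the origin. Hence $\mathcal E=\{0\}$ and $k=8$.

\begin{table}[ht]\centering
\caption{Exact worst-case rates under A1--A3.}
\begin{tabular}{lccc}\toprule
Class of designs & Largest order & Rate & Example\\\midrule
Symmetric weights & 2 & $(NT)^{-1/4}$ & 1\\
Nonnegative row-normalized weights, $N\to\infty$ & 4 & $(NT)^{-1/8}$ & 2\\
Both coefficients regular & 6 & $(NT)^{-1/12}$ & 3\\
All designs & 8 & $(NT)^{-1/16}$ & 4\\\bottomrule
\end{tabular}
\end{table}

Remark 1: In Example 4(a), the traceless matrices $W+W^\top$ and $M+M^\top$ are not proportional on $\mathbb R^7$. So $k=1$ with individual effects only. Adding time effects changes the optimal rate from $T^{-1/2}$ to $T^{-1/16}$.

Remark 2: In Examples 3(b) and 4(b), $I,G,H$ are linearly independent, because $z_1=0$, $z\neq0$ and $z_1'$ is not real. By Theorem \ref{th4}, these designs admit $\sqrt{NT}$-consistent estimation under every error law in A1 except the normal.

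Remark 3: The slow rate can reach nonzero slopes. In Example 2, let the regressors be constant within groups, so that $WX_t=X_t$. The choice $\beta=(1-\rho)\beta_0$ makes the mean of $y_t$ free of $\theta$, and the proof of Theorem \ref{th3} applies unchanged. So the lower bound $(NT)^{-1/8}$ holds near any $\beta_0\ne0$, both for $\theta$ and for $\beta$.

\section{Conclusion}

Identification alone does not deliver a $\sqrt{NT}$ rate in the general spatial panel model, for IVQR or for any other estimator. Table 1 gives the exact replacement in four classes of weights. For large panels with nonnegative row-normalized weights it is $(NT)^{-1/8}$, and this rate occurs already with $W=M$ and groups of four.

These are worst-case results. The extremal weights are specially chosen, and the lower bound needs regressors that carry no information on $\rho$. Our upper bounds use four moments, so they do not cover the Cauchy errors simulated by Dai {\it et al}.\ (2016).

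\section*{Appendix: Proofs}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{1\quad Proof of Lemma \ref{lem}}

Let $\theta^i$ be the zeros. Choose $e$ in the span of the coefficients of $\Psi$ so that $f=\langle\Psi,e\rangle$ has nonzero gradient at every $\theta^i$. This excludes only finitely many proper subspaces. Near $\theta^i$ the set $\{f=0\}$ is an analytic arc $\gamma_i$. By isolation, $\Psi$ vanishes to finite order along it. Any arc on which $\Psi=O(x^l)$ lies within $O(x^l)$ of $\gamma_i$, so this order is $k_i$. Avoiding finitely many proper subspaces again, choose $e'$ so that $g=\langle\Psi,e'\rangle$ has order exactly $k_i$ along each $\gamma_i$.

(i) Let $f_*$ be the product of the distinct complex irreducible factors of $f$ that vanish at some $\theta^i$. None of them divides $g$, and $k_i$ is the intersection multiplicity of $f_*$ and $g$ at $\theta^i$. By B\'ezout's theorem on $\mathbb P^1\times\mathbb P^1$, curves of bidegrees $(r_1,r_2)$ and $(s_1,s_2)$ with no common component meet $r_1s_2+r_2s_1$ times. This number is at most $2r^2$.

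(ii) Form $f_n,g_n$ from $\Psi_n$ using the same linear combinations of its coefficients. Then $f_n\to f$ and $g_n\to g$ coefficientwise, and $|f_n|+|g_n|\le C\|\Psi_n\|$. Outside fixed small neighborhoods of the $\theta^i$, the norm $\|\Psi_n\|$ is bounded below on $\Theta$ for large $n$. So it suffices to work near one $\theta^i$, where we may assume $\partial f/\partial\lambda\neq0$.

By the holomorphic implicit function theorem, $\{f_n=0\}$ is locally a graph $\lambda=l_n(\rho)$. The functions $l_n$ are real on the real axis and converge uniformly on a small complex disc. By Hurwitz's theorem, $g_n(\rho,l_n(\rho))$ has exactly $k_i$ zeros $\zeta_j$ in this disc, and they tend to its center. The minimum modulus principle gives $|g_n(\rho,l_n(\rho))|\ge c\prod_j|\rho-\zeta_j|$. So for real $\theta$ near $\theta^i$,
\[
|\lambda-l_n(\rho)|\le C|f_n(\theta)|,\qquad \min_j|\rho-\re\zeta_j|^{k_i}\le C\big(|f_n(\theta)|+|g_n(\theta)|\big).
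\]
Take the points $(\re\zeta_j,l_n(\re\zeta_j))$ and project them onto the convex set $\Theta$. If $\Psi_n=\Psi$, they all equal $\theta^i$. $\square$

\subsection*{2\quad Proof of Theorem \ref{th1}}

We first pass to the limit. Take the sequences of operators that are polynomials in $\bar W,\bar M,\bar W^\top,\bar M^\top$, close this set in the uniform spectral norm, and identify two sequences when $\|B-B'\|\to0$. The result $\mathcal A$ is a real $C^*$-algebra with the faithful trace $\lim\tr$, which we again write $\tr$. It contains the inverses in A2, by polynomial approximation in $B^{-1}=(B^\top B)^{-1}B^\top$. For grouped designs it is simply an algebra of matrices. We drop the bars on $W,M$, and write $B\equiv B'$ when $B-B'$ is a scalar.

If $\theta^*\in\mathcal E$, then $F(\theta^*)F(\theta_0)^{-1}$ is a multiple of an orthogonal element, so $d(\cdot,\theta^*)$ and $d(\cdot,\theta_0)$ are proportional. The partial derivatives of $\Psi$ at $\theta_0$ are $-(G+G^\top)^\circ$ and $-(H+H^\top)^\circ$. Part (i) now follows from Lemma \ref{lem} with $r=2$. For the other parts we may take $\theta^*=\theta_0$. Write $k=k(\theta_0)$.

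\medskip\noindent\emph{Step 1: a normal form.} Suppose that both coefficients are regular and $k\ge2$. Take an arc $(a(x),b(x))$ of order $k$. Then $a'(0)$ and $b'(0)$ are nonzero, and $G+G^\top\equiv-\omega(H+H^\top)$ with $\omega=b'(0)/a'(0)$. Put
\[
\tilde G=G-x_1,\quad s=1/a-x_1,\qquad \tilde H=\omega H-x_2,\quad t=\omega/b-x_2 .
\]
Choose the constant $x_1+x_2$ so that $\tilde G+\tilde G^\top=-(\tilde H+\tilde H^\top)$, and call this non-scalar element $U$. Choose $x_1-x_2$ so that $s-t\to0$ along the arc. The arc can then be written
\[
s=m+\eta,\qquad t=m-\eta,\qquad \eta=\eta_1m^{-1}+\eta_2m^{-2}+\cdots,\qquad m\to\infty .
\]
Let $V=\tilde G\tilde G^\top$ and $V'=\tilde H^\top\tilde H$, and put
\[
Q=(s-\tilde G)(s-\tilde G)^\top=s^2-sU+V,\qquad P=(t-\tilde H)^\top(t-\tilde H)=t^2+tU+V'.
\]
By \eqref{factor}, $(I-aG)A^\top A(I-aG)^{-1}=(ab/\omega)^2QP$. Hence $\Psi=0$ exactly when $QP$ is scalar, and $QP\equiv O(m^{4-k})$ along the arc. With $\Sigma=V+V'$ and $\Delta=V'-V$, multiplication gives
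\begin{align}\label{QP}
QP\equiv{}&m^2(\Sigma-U^2)+m(VU-UV')+VV'+2\eta(m^2-\eta^2)U\notag\\
&+2m\eta\Delta-\eta(VU+UV')+\eta^2(\Sigma+U^2).
\end{align}
The coefficient of $m^{4-j}$ in \eqref{QP} is scalar for each $j<k$. In particular, $k\ge3$ implies
\begin{equation}\label{c2}
\Sigma=U^2+c_0\qquad\text{for a constant }c_0 .
\end{equation}

\medskip\noindent\emph{Step 2: proof of (iv).} Neither $G$ nor $H$ is scalar, since otherwise $\Psi$ would vanish on a line. As $H$ is symmetric, $\lambda$ is regular. Suppose $k\ge2$. Then $G+\omega H-x$ is skew-symmetric for some constants $\omega,x$. It is also similar, through $R$, to the symmetric element $W(I-\rho_0W)^{-1}+\omega H-x$. The trace of its square is thus both nonpositive and nonnegative, so it is zero.

Hence $G$ is symmetric, $\rho$ is regular, and Step 1 applies with $\tilde G=-\tilde H=U/2$. If $k\ge3$, then \eqref{c2} makes $U^2$ scalar. But then $(m-\tilde H)(m-\tilde G)=m^2-U^2/4$ is scalar for all $m$, which contradicts isolation.

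\medskip\noindent\emph{Step 3: order five forces commutativity.} In Steps 3--5, both coefficients are regular and $k\ge5$. Put $D=\Delta-2\eta_1$. By \eqref{c2}, $VU-UV'=-(U\Delta+\Delta U)/2$. So the coefficient of $m$ gives
\begin{equation}\label{c3}
UD+DU=2c_1\qquad\text{for a constant }c_1 .
\end{equation}
Thus $U^2$ commutes with $D$, and $D^2$ commutes with $U$. It follows that $4VV'=\Sigma^2-\Delta^2$, and the constant term gives
\begin{equation}\label{c4}
8\eta_2U+4\eta_1D+\Sigma^2-D^2\equiv0 .
\end{equation}
If $\eta_1=\eta_2=0$, the first three terms of \eqref{QP} are scalar. Then $\Psi$ vanishes on the whole curve $s=t$, which contradicts isolation. Hence
\begin{equation}\label{nz}
(\eta_1,\eta_2)\ne(0,0).
\end{equation}
Taking commutators of \eqref{c4} with $U$ and with $D$ gives $\eta_1(UD-DU)=\eta_2(UD-DU)=0$. So $U$ and $D$ commute.

The joint spectrum of the symmetric elements $U,D$ is finite. Indeed, by \eqref{c3} and \eqref{c4}, it has at most two points with first coordinate $u=0$, and every other point is $(u,c_1/u)$ with $u$ a root of a fixed monic sextic. Denote the points by $(u_j,D_j)$ and the spectral projections by $E_j$. Put $\delta_j=D_j+2\eta_1$. Then $Q=\sum_jQ_j(s)E_j$ and $P=\sum_jP_j(t)E_j$, where
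\[
Q_j(s)=s^2-u_js+\tfrac12(u_j^2+c_0-\delta_j),\qquad P_j(t)=t^2+u_jt+\tfrac12(u_j^2+c_0+\delta_j).
\]
Since $Q$ and $P$ are positive semidefinite for all real $s,t$, these quadratics are nonnegative. Equivalently,
\begin{equation}\label{pos}
2|\delta_j|\le u_j^2+2c_0 .
\end{equation}

There are at least three points. Otherwise $U,V,V'$ lie in the two-dimensional algebra spanned by $I$ and $U$. Then $(ab/\omega)^2QP\equiv f(a,b)U$ for a polynomial $f$ with $f(0)=0$ and $\nabla f(0)\neq0$, and $\Psi$ vanishes on the arc $\{f=0\}$.

\medskip\noindent\emph{Step 4: two cases.} In the \emph{repeated case}, two points have the same $u_j$. By \eqref{c3}, this value is $0$ and $c_1=0$. The two points have different $\delta_j$, so \eqref{pos} gives $c_0>0$.

In the \emph{distinct case}, all $u_j$ differ. Choose any three points and number them $1,2,3$. Let $e_1,e_2,e_3$ be the elementary symmetric functions of $u_1,u_2,u_3$, and put $h=e_1^2-e_2$. On these points define $\chi=u^2-e_1u+e_2$, so that $\chi_1=u_2u_3$, $\chi_2=u_1u_3$ and $\chi_3=u_1u_2$. By \eqref{c3}, $D_j=\kappa\chi_j$ for a constant $\kappa$, whether or not some $u_j$ is zero.

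The functions $1,u,\chi$ form a basis on the three points. From $u\chi=e_3$ we obtain
\begin{gather*}
u^2\equiv\chi+e_1u,\qquad u^3\equiv e_1\chi+hu,\\
u^4\equiv h\chi+(e_1h-e_1e_2+e_3)u,\qquad \chi^2\equiv e_2\chi+e_3u .
\end{gather*}
The coefficient of $\chi$ in \eqref{c4} therefore gives
\begin{equation}\label{key}
4\eta_1\kappa=\kappa^2e_2-(h+2c_0).
\end{equation}
Note that $h-e_2=\sum u_j^2$ and $h=\frac12(e_1^2+\sum u_j^2)>\min u_j^2$. By \eqref{pos}, $h+2c_0>0$. Hence $\kappa\ne0$.

\medskip\noindent\emph{Step 5: proof of (ii).} Suppose $k\ge7$. The coefficients of $m^{-1}$ and $m^{-2}$ in \eqref{QP} give
\begin{equation}\label{c56}
2\eta_3U+2\eta_2D-\eta_1U\Sigma\equiv0,\qquad 2\eta_4U+2\eta_3D-\eta_2U\Sigma+2\eta_1^2U^2\equiv0 .
\end{equation}
In the repeated case, comparing the two points with $u=0$ gives $\eta_2=\eta_3=0$. At a point with $u\ne0$, the first relation then gives $\eta_1u(u^2+c_0)=0$. So $\eta_1=0$, contrary to \eqref{nz}.

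In the distinct case, take the coefficients of $\chi$ and $u$ in the first relation, and that of $\chi$ in the second:
\[
2\eta_2\kappa=\eta_1e_1,\qquad 2\eta_3=\eta_1(h+c_0),\qquad 2\eta_3\kappa-\eta_2e_1+2\eta_1^2=0 .
\]
The first equation and \eqref{nz} show that $\eta_1\neq0$. Eliminating $\eta_2$ and $\eta_3$ gives $4\eta_1\kappa+2\kappa^2(h+c_0)=e_1^2$. By \eqref{key}, this is
\[
(\kappa^2-1)(e_1^2+h+2c_0)=0 .
\]
The second factor is positive, so $\kappa^2=1$. Using \eqref{key} again,
\[
2\kappa\delta_1=e_2-h-2c_0+2u_2u_3=-(u_1^2+2c_0)-(u_2-u_3)^2 ,
\]
which contradicts \eqref{pos}.

\medskip\noindent\emph{Step 6: proof of (iii).} If there are time effects, then $N\to\infty$, and $\Pi$ changes $W$ and $M$ only by bounded matrices of rank one. So in either version, traces and norms in $\mathcal A$ can be computed from the nonnegative matrices themselves.

We need a form of Perron's theorem. \emph{If $B\in\{W,M\}$ is similar in $\mathcal A$ to a normal element, then its spectral radius $r$ is at most one and belongs to its spectrum.} To see this, let $r'$ be the largest real part in the spectrum. The spectral theorem and faithfulness of the trace give $\|B^l\|^{1/l}\to r$ and $\|e^{xB}\|\le Ce^{xr'}$ for $x>0$. Nonnegativity and the row sums give $\|B^l\|\le1$ and $\|e^{xB}\|\ge x^l\|B^l\|/l!$. So $r\le1$. If $r>0$, taking $x=l/r$ and $l\to\infty$ gives $r'\ge r$, as required. The case $r=0$ is trivial.

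Next we show that both coefficients are regular. If $G+G^\top$ is scalar, then $G$ is normal and its spectrum lies on a vertical line. Also $RWR^{-1}=G(I+\rho_0G)^{-1}$ is normal. The map $w\mapsto w/(1-\rho_0w)$ takes the disc $|w|\le r$ to a disc that contains the spectrum of $G$. The rightmost point of that disc, $r/(1-\rho_0r)$, is in the spectrum. So the spectrum is one point and $G$ is scalar, which contradicts isolation. The same argument applies to $H$.

Now suppose $k\ge5$. From $\tilde G^2-\tilde GU+V=0$ and $\tilde H^2+U\tilde H+V'=0$ we get
\[
Q_j(\tilde G)E_j=0,\qquad E_jP_j(\tilde H)=0 .
\]
Distinct nonnegative monic quadratics are coprime. By the Chinese remainder theorem, each $E_j$ is therefore a polynomial in $\tilde G$, and also a polynomial in $\tilde H$. Hence $U$ commutes with $G$ and $H$, so both are normal. Each $E_j$ commutes with $M$, with $R$, and so with $W$.

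On the block $E_j$, the spectra $\{w_j,\bar w_j\}$ of $W$ and $\{\mu_j,\bar\mu_j\}$ of $M$ are the images of the roots of $Q_j$ and $P_j$ under fixed real M\"obius maps. Different blocks have disjoint spectra. Number the blocks so that $w_1=r$, the spectral radius of $W$. Then $((I+W)/(1+r))^l\to E_1$. By nonnegativity,
\[
0\le\tr(E_1M^l)=\tr(E_1)\re\mu_1^l\qquad\text{for all }l\ge1 ,
\]
which forces $\mu_1$ to be real. Thus both $Q_1$ and $P_1$ have real double roots, that is,
\[
\delta_1=0,\qquad 2c_0=-u_1^2 .
\]
This rules out the repeated case, in which $c_0>0$.

In the distinct case, include this point among the three. By \eqref{pos} we may assume $|u_1|\le|u_2|\le|u_3|$. Since $2\eta_1=-\kappa u_2u_3$, equation \eqref{key} becomes
\[
\kappa^2\big[h-u_1^2-(u_2-u_3)^2\big]=h-u_1^2>0 .
\]
Hence $|\kappa|>1$. On the other hand $\delta_2=\kappa u_3(u_1-u_2)$, so \eqref{pos} gives $2|\kappa u_3|\le|u_1+u_2|\le2|u_3|$. As $u_3\ne0$, this is a contradiction. $\square$

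\subsection*{3\quad Proof of Theorem \ref{th2}}

Here $A=F(\theta)F(\theta_n)^{-1}$ and $d_n=d_n(\theta,\theta_n)$, and all $O_p$ terms are uniform in $\theta\in\Theta$. Let $\xi=(\Pi_T\otimes\Pi)\varepsilon$. The transformation removes the fixed effects, so
\[
\hat\varepsilon(\theta)=(I_T\otimes A)\xi+\mu(\theta),
\]
where $\mu(\theta)$ lies in a nonrandom space of dimension at most $2p+4$ that does not depend on $\theta$. The operator $A$ is a bounded combination of four fixed bounded operators, so the projection of $(I_T\otimes A)\xi$ on this space is $O_p(1)$. Hence
\[
|\hat\varepsilon(\theta)|^2\ge|(I_T\otimes A)\xi|^2+\tfrac12|\mu(\theta)|^2-O_p(1).
\]

Put $\Omega=|\det A|^{-2/N'}A^\top A$. The operators $\Omega-I$ lie in a nonrandom space of symmetric operators of dimension at most nine. For $B$ in this space, $\xi^\top(I_T\otimes B)\xi$ has mean $n\sigma^2\tr B$ and, by A1, variance at most $Cn\|B\|^2$. Expanding in an orthonormal basis gives
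\[
\xi^\top\big(I_T\otimes(\Omega-I)\big)\xi=n\sigma^2\tr(\Omega-I)+O_p(\sqrt n)\,\|\Omega-I\| .
\]
Since $\det\Omega=1$ and the singular values of $A$ are bounded above and below,
\[
\tr(\Omega-I)=\tr(\Omega-I-\log\Omega)\ge c\|\Omega-I\|^2\ge c'd_n^2 .
\]
So the rescaled criterion $\tilde\ell(\theta)=|\det F(\theta_n)|^{2/N'}\ell(\theta)$ satisfies
\[
\tilde\ell(\theta)-|\xi|^2\ge c\big(nd_n^2+|\mu(\theta)|^2\big)-O_p(1).
\]
Also $\tilde\ell(\theta_n)\le|\xi|^2$, and $|\xi|^2/n\to\sigma^2$ in probability. It follows that
\begin{equation}\label{LR}
\Lambda(\theta_n)=O_p(1),\qquad nd_n^2+|\mu(\theta)|^2\le O_p(1)\big(1+\Lambda(\theta)\big).
\end{equation}

Apply Lemma \ref{lem}(ii) to $\Psi_n=(A^\top A)^\circ$. By \eqref{LR}, the value of \eqref{list} at $\mathcal L_n$ is $O_p(1/n)$. The value at $\hat{\mathcal L}$ is no larger. Taking $\theta=\theta_n$ in \eqref{list} proves the first claim.

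For grouped designs we have
\begin{equation}\label{group}
c\,d\le d_n\le C\,d .
\end{equation}
Indeed, $d_n=d$ unless $J\to\infty$ with time effects. In that case let $A_0$ be the version of $A$ computed from $W_0,M_0$. Then $AA^\top$ is the compression of $I_J\otimes A_0A_0^\top$ to $\mathcal H$, and it contains $J-1$ orthogonal copies of $A_0A_0^\top$. Since $AA^\top$ and $A^\top A$ have the same eigenvalues, $(N-N_0)d^2\le N'd_n^2\le Nd^2$.

The second claim follows from $\Lambda(\hat\theta)=0$, \eqref{LR}, \eqref{group} and the last sentence of Lemma \ref{lem}. $\square$

\subsection*{4\quad Proof of Theorem \ref{th3}}

By \eqref{group}, there is an arc with $\theta'(0)\ne0$ and $d_n(\theta(x),\theta_0)\le C|x|^k$. At $\theta(x)$ take $\nu=0$ and $\sigma^2=\tr(A^\top A)$, and put $B=A^\top A/\sigma^2$. The vectors $\Pi y_t$ are independent and normal. The Kullback--Leibler divergence between their joint laws at $0$ and at $x$ is
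\[
\tfrac12N'T\,\tr(B-I-\log B)\le Cn|x|^{2k}.
\]

If there are time effects, draw $\psi_t/(1-\rho)$ independently from $N(0,\varsigma^2)$. For fixed $n$ and $x$, as $\varsigma\to\infty$, the joint law of $(\Pi y_t)_t$ and the cross-sectional means approaches in total variation the product of the law of $(\Pi y_t)_t$ and $N(0,\varsigma^2I_T)$. The second factor does not depend on $x$. So in both versions, by Pinsker's inequality, the laws $P_0$ and $P_x$ of the whole sample are within $C\sqrt n|x|^k+\alpha/3$ in total variation once $\varsigma$ is large.

Choose an integer $K\ge3L/\alpha$, and put $x_j=(j/K)x_0n^{-1/(2k)}$ for $j=1,\dots,K$. For a small constant $x_0$, every $P_{x_j}$ is within $2\alpha/3$ of $P_0$, and $|\theta(x_j)-\theta_0|\le n^{-1/(2k)}$. For some $c>0$, the points $\theta(x_j)$ are at least $2cn^{-1/(2k)}$ apart. So at most $L$ of the events
\[
B_j=\{\dist(\theta(x_j),\hat{\mathcal L})<cn^{-1/(2k)}\}
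\]
can occur together. Hence $P_0(B_j)\le\alpha/3$ for some $j$, and $P_{x_j}(B_j)\le\alpha$. The last inequality also holds for some fixed value of the time effects. $\square$

\subsection*{5\quad Proof of Theorem \ref{th4}}

Now let $A$ be the $N_0\times N_0$ version of $F(\theta)F(\theta_n)^{-1}$. The double differences have the form $z_i=A\zeta_i+\mu_i(\theta)$, $i=1,\dots,n'$, where $\sum_i|\mu_i|^2\le|\mu|^2$ and $n'$ is of order $n$. The coordinates of the $\zeta_i$ are i.i.d.\ copies of a symmetric variable $Z$ with variance $\sigma^2$. By Cram\'er's theorem, a sum of independent variables is normal only if each summand is, so $Z$ is not normal. Let
\[
\Gamma(A)=\mathbb E\big[\varphi(A\zeta_1)(A\zeta_1)^\top-A\zeta_1\,\varphi(A\zeta_1)^\top\big].
\]

Since $\varphi$ is bounded and Lipschitz, the Cauchy--Schwarz inequality shows that dropping the $\mu_i$ changes $\hat\Gamma$ by $O_p(n^{-1/2})|\mu|$. The remaining summands are Lipschitz in the bounded parameter $A$, with the square-integrable constant $C(1+|\zeta_i|^2)$. Such a class is Donsker (van der Vaart, 1998, Example 19.7). So, uniformly in $\theta$,
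\begin{equation}\label{Gam}
\|\hat\Gamma(\theta)-\Gamma(A)\|\le O_p(n^{-1/2})\big(1+|\mu(\theta)|\big).
\end{equation}

The map $\Gamma$ is continuously differentiable, and it vanishes at scalar matrices by exchangeability. Its derivative at $I$ is
\[
B\mapsto\gamma(v)(B-B^\top),\qquad \gamma(v)=\sigma^2\mathbb E\varphi'(Z)-\mathbb E[Z\varphi(Z)].
\]
The function $\gamma$ is real-analytic. If $\phi_Z$ is the characteristic function of $Z$, then
\[
\int e^{isv}\gamma'(v)\,dv=-ie^{-s^2/2}\big[\phi_Z'(s)+\sigma^2s\,\phi_Z(s)\big].
\]
This vanishes identically only for normal $Z$. So the zeros of $\gamma$ form a discrete set, and we take $v$ outside it.

The map $A\mapsto(\Gamma(A),(A^\top A)^\circ)$ vanishes at scalar matrices. Its derivative at $I$ is $B\mapsto(\gamma(v)(B-B^\top),(B+B^\top)^\circ)$, which is injective on traceless matrices. Comparing $A$ with $(\tr A)I$ gives, for $A$ near $I$,
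\[
\|A^\circ\|\le C\big(\|\Gamma(A)\|+\|(A^\top A)^\circ\|\big).
\]
For large $n$ this extends to all $\theta\in\Theta$, because $\mathcal E=\{\theta_0\}$ bounds the last term below outside a neighborhood of $\theta_0$. With \eqref{LR}, \eqref{group} and \eqref{Gam}, we obtain
\[
\Lambda^*(\theta_n)=O_p(1),\qquad n\|A^\circ\|^2\le O_p(1)\big(1+\Lambda^*(\theta)\big).
\]

The map $\theta\mapsto A^\circ$ has degree at most one in each variable. The zeros of its limit are zeros of $d(\cdot,\theta_0)$, so $\theta_0$ is isolated and is the only one in $\Theta$. The partial derivatives there are $-G^\circ$ and $-H^\circ$, which by A3 are not both zero. By Lemma \ref{lem} with $r=1$, the order is at most two. It equals one if $I,G,H$ are linearly independent. The argument following \eqref{LR} now gives both claims. $\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

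Cardoso, J.-F. and Laheld, B. H. (1996). Equivariant adaptive source separation. {\it IEEE Transactions on Signal Processing} 44, 3017--3030.

Dai, X., Yan, Z., Tian, M. and Tang, M. (2016). Quantile regression for general spatial panel data models with fixed effects. arXiv:1608.01736.

Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. {\it Bernoulli} 20, 1432--1453.

Hayes, A. and Levin, K. (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Jin, F. and Lee, L.-F. (2018). Irregular N2SLS and LASSO estimation of the matrix exponential spatial specification model. {\it Journal of Econometrics} 206, 336--358.

Kelejian, H. H. and Prucha, I. R. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. {\it Journal of Real Estate Finance and Economics} 17, 99--121.

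Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. {\it Econometrica} 72, 1899--1925.

Lee, L.-F. and Yu, J. (2010). Estimation of spatial autoregressive panel data models with fixed effects. {\it Journal of Econometrics} 154, 165--185.

Lee, L.-F. and Yu, J. (2016). Identification of spatial Durbin panel models. {\it Journal of Applied Econometrics} 31, 133--162.

Martellosio, F. (2022). Non-identifiability in network autoregressions. arXiv:2011.11084.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. {\it Bernoulli} 6, 243--284.

Sargan, J. D. (1983). Identification and lack of identification. {\it Econometrica} 51, 1605--1633.

van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

\endgroup
\end{document}
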